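# Piggyback Privacy Proportional to Link Capacity: Zero-Mean Noise for Multi-Round Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient compression and channel noise can reduce the artificial noise needed for differentially private federated learning (FL), but existing guarantees of this kind are tied to particular compressors. This article proves one for every link, that is, every combination of compressor, modulation and channel. Let the updates be bounded vectors in $\mathbb R^d$ with sensitivity $\Delta$, and let the link carry at most $C$ nats about any input of total variance $d\sigma^2$. We show that there is an input-dependent, zero-mean noise of energy at most $d\sigma^2$ whose Rényi privacy cost of order $\rho$ is at most $(1+\xi)\rho C\Delta^2/(d\sigma^2)$ per round. Here $\xi\in(0,1]$ is arbitrary, and $\rho$ may be as large as a $\xi$-dependent constant times $\sigma/(\Delta\sqrt{\log(e+d/C)})$. The leading constant is optimal among zero-mean noises. Input-independent noise can be worse by a factor of order $d$, even on a one-bit link. Over $K$ rounds, the noise energy needed for $(\epsilon,\delta)$-privacy scales with $KC+d$ instead of $Kd$, up to logarithms. For unbiased links and sufficiently long training, this improves the nonconvex convergence bounds known for general compressors. The result is an existence theorem, and we give no efficient sampler.**

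***Index Terms*—Federated learning, piggyback differential privacy, gradient compression, channel capacity, reversible Markov chains.**

## I. Introduction

A mobile device in federated learning (FL) seldom delivers its model update intact. The update is sparsified, quantized and sent through a noisy channel. For differential privacy (DP), the device also perturbs the update before compressing it. Since the server receives only part of the information in the update, one expects that a smaller perturbation should suffice.

Chen et al. [1] called this effect *piggyback DP*. They consider $d$-dimensional updates clipped to $Z/\sqrt d$ in each coordinate and perturbed by Gaussian noise of variance $\sigma^2$. The updates are then sparsified to $l$ random coordinates, quantized to $Q$ levels and sent over a Gaussian channel. Their Theorem 1 states that $K$ rounds are $(\epsilon,\delta)$-DP with

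$$
\epsilon=\frac{\kappa}{d}\cdot\frac{2K\rho Z^2}{\sigma^2+N_0/(h\alpha)^2}+\frac{\log(1/\delta)}{\rho-1},\qquad \kappa=Q(Q+\sqrt l),
\tag{1}
$$

where $h$ is the channel coefficient, $\alpha$ the transmit scaling and $N_0$ the channel noise variance.

The factor $\kappa/d$ comes from a sensitivity bound computed for a fixed set of surviving coordinates. That argument suits a random mask. It does not cover a support that depends on the update, as the support of a quantizer or a top-$k$ rule does. Moreover, no argument can extend (1) to all compressors: with Gaussian noise, even a one-bit message can leak a constant fraction of what the whole noisy update leaks (Proposition 2).

We therefore keep the compressor and channel fixed and adapt the noise to them. We require the noise to have mean zero, so that it still averages out over devices and rounds. Our contributions are as follows.

- We prove that every link of capacity $C$ admits a zero-mean noise whose Rényi privacy cost is at most $(1+\xi)\,2C/d$ times that of the Gaussian mechanism with the same noise energy (Theorem 1). Thus the single quantity $2C$ replaces both $\kappa$ and the channel term in (1). The theorem holds for bounded updates and a limited range of Rényi orders. Under coordinatewise clipping, it also controls every coordinate of the noise.
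- We obtain the full saving, up to a constant, for $(\epsilon,\delta)$-DP once $KC$ exceeds $d$ by logarithmic factors (Corollary 1). For the compressor of [1], with its norm rounded, this proves the factor $\kappa/d$ up to logarithms.
- For smooth Lipschitz losses and unbiased links with variance parameter $\omega$, we prove a convergence bound in which $(1+\omega)C$ takes the place of $(1+\omega)d$, provided training is long enough (Theorem 2 and Corollary 2).
- We show that the leading constant cannot be lowered, and that the noise must in general depend on the input (Propositions 1 and 2).

The noise is obtained from a convex problem of size exponential in $d$. We claim no saving for a single round of $(\epsilon,\delta)$-DP, and no guarantee when $\sigma=0$.

Section II reviews earlier work, and Section III sets up the model. Section IV presents the results, and Section V concludes. The longer proofs are in the appendices.

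## II. Related Work

*Privacy From Compression:* Amplification by data-independent coordinate sampling was studied in [3], [4], [5]. In particular, [4] obtains order-optimal trade-offs for mean estimation, and [5] gives a refined Rényi accountant. Top-$k$ selection has its own analyses, such as [6]. Channel simulation [8] compresses a given private mechanism, but designs the encoder for that purpose. Our setting is the reverse: the encoder is prescribed and may depend on the data arbitrarily.

*Privacy From the Channel:* Liu and Simeone [9] use receiver noise as privacy noise in uncoded transmission, and [1] combines this idea with compression. The closest information inequality is due to Barnes and Özgür [10]. For a Gaussian location model of variance $\sigma^2$, they bound the trace of the Fisher information after processing by $2/\sigma^2$ times the mutual information. This gives the factor $2C/d$ on average over directions, whereas DP concerns the worst direction. We attain the same factor for every pair of neighboring inputs.

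*Private Nonconvex FL:* SoteriaFL [7] handles arbitrary unbiased compressors. With $N$ devices and $n$ records per device, its squared gradient norm is $O(\sqrt{(1+\omega)d\log(1/\delta)}/(\sqrt N n\epsilon))$. Without compression, variance reduction improves the exponent of this ratio from $1$ to $4/3$ [11], [12]. Our optimizer uses the same known idea, in the form of [13]. The new element is the dependence on $C$.

*Proof Techniques:* We use the forward–backward martingale decomposition of Lyons and Zheng [14]. Naor et al. [15] applied it to Markov type, a notion that Ball [16] introduced for Lipschitz extension by duality. We also use the Donsker–Varadhan bound on occupation measures [17]. Our contribution is to combine these tools into a construction of zero-mean privacy noise. Proposition 1 uses the Hammersley–Chapman–Robbins inequality, which [19] applied to unbiased private estimation.

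## III. System Model and Preliminaries

### A. System Model

A server and $N$ devices minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$, where $f_i$ is the average loss of the $n$ records on device $i$. In each round, a device computes an update $x$ from its records and the public history. The update lies in a bounded set $\mathcal X\subset\mathbb R^d$.

A *sensitivity set of radius $\Delta$* is a compact, convex, symmetric set $\mathcal B$ with nonempty interior, contained in the Euclidean ball of radius $\Delta$. Two updates are *neighbors* if their difference lies in $\mathcal B$. We assume that adjacent datasets produce neighboring updates, for each fixed history and each fixed value of the local randomness. The clipping in [1] corresponds to the cube $\mathcal B=[-\Delta/\sqrt d,\Delta/\sqrt d]^d$ with $\Delta=2Z$, for any number of local steps.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm.

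### B. Wireless Link Model

A *link* $W$ is a Markov kernel from $\mathbb R^d$ to a standard Borel space. Its output $V$ is everything the server observes in that round, including any public masks or seeds. Its variance-constrained capacity is

$$
C_W(S)=\sup\{I(Y;V):\ \mathbb E\|Y-\mathbb EY\|^2\le S\}.
\tag{2}
$$

The following bounds are standard.

- A $b$-bit message has $C_W\le b\log2$.
- Transmitting at most energy $E$ over a real Gaussian channel gives $C_W\le h^2E/(2N_0)$.
- The uncoded link $V=h\alpha y+\mathcal N(0,N_0I_d)$ has $C_W(d\sigma^2)=\frac d2\log(1+h^2\alpha^2\sigma^2/N_0)$.

By data processing, a cascade has at most the capacity of its first stage.

The compressor of [1] combines random sparsification with the quantizer of [2]. It keeps $l$ uniformly random coordinates of $y$ and multiplies them by $d/l$, giving $y^s$. It then rounds $Qy^s/\|y^s\|$ coordinatewise, without bias, to an integer vector $q$, with $q=0$ if $y^s=0$. To give the norm finite entropy, we round it independently and without bias to an adjacent value $\hat r\in\{0,1,2,4,8,\dots\}$. The decoded vector is $\hat y=\hat rq/Q$.

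*Lemma 1:* For $1\le Q\le\sqrt l$, this compressor satisfies

$$
C_W(d\sigma^2)\le Q\sqrt l\,\log\frac{7\sqrt l}{Q}+1+\log\bigl(7+2\log_2(1+d\sigma)\bigr).
$$

Moreover, $\mathbb E\hat y=y$ and $\mathbb E\|\hat y\|^2\le\frac{4d}{Q\sqrt l}\|y\|^2+\frac{2\sqrt l}{Q}$.

*Proof:* See Appendix A.

### C. Differential Privacy Preliminaries

A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on adjacent datasets satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$. For $\rho>1$, write

$$
D_\rho(P\|P')=\frac1{\rho-1}\log\mathbb E_{P'}\Bigl(\frac{dP}{dP'}\Bigr)^{\rho},\qquad
d_H^2(P,P')=\int\bigl(\sqrt{dP}-\sqrt{dP'}\bigr)^2 .
$$

The squared Hellinger distance $d_H^2$ is jointly convex and at most $2$. We use four facts from [18].

1. $D_\rho$ does not increase under post-processing.
2. $D_\rho(\mathcal N(x,s^2I)\|\mathcal N(x',s^2I))=\rho\|x-x'\|^2/(2s^2)$.
3. Uniform bounds on $D_\rho$ add under adaptive composition.
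4. A uniform bound $D_\rho\le\lambda$ implies $(\lambda+\frac{\log(1/\delta)}{\rho-1},\delta)$-DP.

## IV. Piggyback DP at Link Capacity

### A. Overview of the Approach

A *noise rule* assigns to each $x\in\mathcal X$ the law of a perturbation $z$. The device feeds $x+z$ to the link, and $P_x$ denotes the resulting law of $V$. Algorithm 1 describes the rule we use.

**Algorithm 1: Link-Adapted Perturbation**

*Offline, without data:* Fix a grid $a\mathbb Z^d$ and a finite subset $\mathcal G$ of it. Choose laws $(\nu_g)_{g\in\mathcal G}$ by Lemma 2 below. Outside $\mathcal G$, let $\nu_g$ be the point mass at zero.

*On input $x$:*

1. Draw $\eta\sim\mathcal N(0,\sigma_G^2I_d)$ and $U$ uniform on $[0,1)^d$.
2. Round to the grid point $g=R(x):=a\lfloor(x+\eta)/a+U\rfloor$.
3. Draw $z'\sim\nu_g$ and feed $g+z'$ to the link.

Most of the noise energy goes to $z'$, which makes the privacy loss small in mean square. A small share goes to $\eta$, which controls the tails of the privacy loss.

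### B. Zero-Mean Noise Adapted to the Link

Fix a sensitivity set $\mathcal B'$ of radius $\Delta'$ and a number $\tau>0$. Put $\|u\|_*=\max_{b\in\mathcal B'}\langle u,b\rangle$ and $\psi(t)=e^t-1-t$. Call the law of $z'$ *admissible* if, for all $u\in\mathbb R^d$,

$$
\begin{gathered}
\mathbb Ez'=0,\qquad \mathbb E\|z'\|^2\le\tau\Delta'^2/4,\\
\mathbb E\langle u,z'\rangle^2\le\tau\|u\|_*^2/4,\qquad
\mathbb Ee^{\langle u,z'\rangle}\le e^{\tau\psi(\|u\|_*/2)}.
\end{gathered}
\tag{3}
$$

Admissible laws form a convex set that contains the point mass at zero.

*Lemma 2 (Link-Adapted Noise):* Let $\mathcal G\subset\mathbb R^d$ be finite, let $C_W(\tau\Delta'^2/4)\le C<\infty$, and let $s>0$. There are admissible laws $(\nu_g)_{g\in\mathcal G}$ with the following property. If $\mu_g$ is the law of the link output on input $g+z'$ with $z'\sim\nu_g$, then

$$
d_H^2(\mu_g,\mu_{g'})\le\frac{2C}{\tau}+s\qquad\text{whenever }g-g'\in\mathcal B'.
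\tag{4}
$$

*Proof:* See Appendix B.

By duality, it suffices to prove (4) on average over an arbitrary distribution of neighboring pairs. Such a distribution defines a reversible Markov chain. We construct one vector from its trajectory that is an unbiased estimate of the state at every time. The link reveals at most $C$ nats about this vector given either endpoint of the trajectory, and this information is spread over a time interval of length $\tau$.

The next lemma converts (4) into a Rényi bound without losing the leading constant.

*Lemma 3:* Suppose that $D_q(P\|P')$ and $D_q(P'\|P)$ are at most $q\mu^2/2$ for all $q>1$, where $\mu>0$. For $1<\rho\le1/\mu$ and $k\ge16$,

$$
D_\rho(P\|P')\le2\rho\,e^{2\rho k\mu}\,d_H^2(P,P')+\rho\mu^2e^{-k^2/8}.
$$

*Proof:* See Appendix C.

### C. End-to-End Privacy Guarantee

*Theorem 1:* For each $\xi\in(0,1]$ there is a constant $c_\xi\in(0,1]$, depending only on $\xi$, for which the following holds. Let $\mathcal X$ be bounded, let $\mathcal B$ be a sensitivity set of radius $\Delta$, and let $\sigma>0$. Let $W$ be any link, and let $0<C<\infty$ satisfy $C\ge C_W(d\sigma^2)$. Then there is a noise rule with these properties.

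1. For every $x\in\mathcal X$, $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le d\sigma^2$.
2. If $\mathcal B=[-\Delta/\sqrt d,\Delta/\sqrt d]^d$, then each coordinate satisfies $\mathbb Ez_j^2\le\sigma^2$ and $\Pr(|z_j|>t)\le2e^{-t^2/(4\sigma^2)}$ for $0\le t\le2\sigma^2\sqrt d/\Delta$.
3. For all neighbors $x,x'\in\mathcal X$,

$$
D_\rho(P_x\|P_{x'})\le(1+\xi)\frac{\rho\,C\Delta^2}{d\sigma^2}
\qquad\text{for }1<\rho\le\frac{c_\xi\,\sigma}{\Delta\sqrt{\log(e+d/C)}}.
\tag{5}
$$

Consequently, for every such $\rho$ and every $\delta\in(0,1)$, $K$ adaptive rounds are $(\epsilon,\delta)$-DP with

$$
\epsilon=(1+\xi)\frac{2C}{d}\cdot\frac{K\rho\Delta^2}{2\sigma^2}+\frac{\log(1/\delta)}{\rho-1}.
\tag{6}
$$

*Proof:* Put $\zeta=\xi/20$ and $A=C\Delta^2/(d\sigma^2)$. Run Algorithm 1 with

$$
\sigma_G^2=\zeta\sigma^2,\qquad \mathcal B'=(1+\zeta)\mathcal B,\qquad \Delta'=(1+\zeta)\Delta,\qquad \tau=\frac{4(1-2\zeta)d\sigma^2}{\Delta'^2}.
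$$

Choose $a>0$ so small that $a^2\le4\zeta\sigma^2$ and $[-a,a]^d\subset\zeta\mathcal B$. Since $\tau\Delta'^2/4\le d\sigma^2$, Lemma 2 applies.

*Moments.* The total perturbation is the sum of $\eta$, the rounding error and $z'$. Each has mean zero given the preceding ones. Each coordinate of the rounding error lies, conditionally, in an interval of length $a$. The three energies are therefore at most $\zeta d\sigma^2$, $\zeta d\sigma^2$ and $(1-2\zeta)d\sigma^2$, which proves part 1.

For the cube, $\|e_j\|_*=\Delta'/\sqrt d$, so the same calculation gives $\mathbb Ez_j^2\le\sigma^2$. Now let $|\theta|\le\sqrt d/\Delta$. Using $\psi(t)\le t^2$ on $[0,1]$ and Hoeffding's lemma,

$$
\log\mathbb Ee^{\theta z_j}\le\theta^2\sigma^2\bigl(\zeta/2+\zeta/2+1-2\zeta\bigr)\le\theta^2\sigma^2 .
$$

The Chernoff bound with $\theta=\pm t/(2\sigma^2)$ proves part 2.

*Hellinger bound.* Couple the runs on neighbors $x,x'$ by using the same $\eta$ and $U$. Then

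$$
R(x)-R(x')\in x-x'+[-a,a]^d\subset\mathcal B'.
$$

Since $\mathcal X$ is bounded, for any $p>0$ we can choose a finite $\mathcal G$ with $\Pr(R(x)\notin\mathcal G)\le p$ for all $x\in\mathcal X$. Joint convexity and Lemma 2 give

$$
d_H^2(P_x,P_{x'})\le\frac{2C}{\tau}+s+4p=\frac{(1+\zeta)^2}{1-2\zeta}\cdot\frac A2+s+4p .
$$

For $\zeta\le1/20$ we have $(1+\zeta)^2/(1-2\zeta)\le1+4.5\zeta$. Taking $s$ and $p$ small enough yields

$$
d_H^2(P_x,P_{x'})\le(1+\xi/4)A/2 .
$$

*Rényi bound.* The output is a post-processing of $x+\eta$. Hence Lemma 3 applies with $\mu^2=20\Delta^2/(\xi\sigma^2)$. Choose

$$
k=16\sqrt{\log\bigl(e+80d/(\xi^2C)\bigr)},
$$

so that $\mu^2e^{-k^2/8}\le\xi A/4$. We have $k\le16\sqrt{(1+\log(80/\xi^2))\log(e+d/C)}$. So, for a sufficiently small $c_\xi$, the range in (5) ensures $2\rho k\mu\le\xi/4$. This implies $\rho\le1/\mu$ and $e^{2\rho k\mu}\le1+\xi/3$. Lemma 3 now gives

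$$
D_\rho(P_x\|P_{x'})\le\rho A\bigl[(1+\xi/4)(1+\xi/3)+\xi/4\bigr]\le(1+\xi)\rho A .
$$

Composition and conversion to $(\epsilon,\delta)$-DP give (6). ∎

With $\Delta=2Z$, formula (6) has the form of (1), with $2(1+\xi)C$ in place of $\kappa$ and with the channel absorbed into $C$. For the compressor of [1], Lemma 1 bounds $C$ by $\kappa$ up to logarithmic factors. For the uncoded link,

$$
\frac{2C}{d\sigma^2}=\frac1{\sigma^2}\log\Bigl(1+\frac{h^2\alpha^2\sigma^2}{N_0}\Bigr),
$$

which agrees with the channel term of (1) to first order when $h^2\alpha^2\sigma^2/N_0$ is small. The theorem also covers top-$k$ rules, learned codebooks, coded transmission and fading, none of which needs a separate privacy analysis.

*Corollary 1:* Let $0<\epsilon\le\log(1/\delta)$ and $C\ge C_W(d\sigma^2)$. With the noise rule for $\xi=1$, $K$ adaptive rounds are $(\epsilon,\delta)$-DP whenever

$$
d\sigma^2\ge\frac{\Delta^2\log(1/\delta)}{\epsilon^2}\,
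\max\Bigl\{12KC,\ \frac{9d}{c_1^2}\log\Bigl(e+\frac dC\Bigr)\log\frac1\delta\Bigr\}.
\tag{7}
$$

*Proof:* Take $\rho=1+2\log(1/\delta)/\epsilon\le3\log(1/\delta)/\epsilon$. The second entry of the maximum places $\rho$ in the range of (5). The first entry makes the first term of (6) at most $\epsilon/2$. The second term of (6) equals $\epsilon/2$. ∎

Gaussian accounting has $Kd$ in place of the maximum in (7). The saving is thus of order $d/C$ once the whole run carries about $d$ nats, up to logarithms.

Part 2 of Theorem 1 gives a consequence beyond gradient methods. Consider any rule with $2^b$ outcomes, applied to $K$ adaptively chosen bounded statistics of $\ell_\infty$-sensitivity $\Delta_\infty$. Suppose $\log(2dK/p)\le d$. Then the rule can be run privately so that, with probability at least $1-p$, every answer is exact for an input within $\ell_\infty$-distance

$$
\tilde O\bigl(\Delta_\infty(\sqrt{Kb}+\sqrt d)/\epsilon\bigr)
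$$

of the true one. This follows from (7) with $\Delta=\sqrt d\,\Delta_\infty$ and a union bound. The Gaussian mechanism gives $\sqrt{Kd}$ in place of $\sqrt{Kb}+\sqrt d$. The exponential mechanism [20], scored by the distance to each outcome's region, gives $\sqrt K\,b$.

### D. Convergence Analysis

Because the noise has mean zero, it enters the optimization error only through its variance. We make two assumptions.

*Assumption 1:* The loss of every record has an $L$-Lipschitz gradient of norm at most $G$. Also, $f(w_0)-\inf f\le F$.

*Assumption 2:* From the link output, the server can decode $\hat y$ with $\mathbb E[\hat y\mid y]=y$ and $\mathbb E[\|\hat y-y\|^2\mid y]\le\omega\|y\|^2+\omega_0$.

Take $\mathcal X$ to be the unit ball and $\mathcal B$ the ball of radius $\Delta=2/n$. Every transmission uses the noise rule of Theorem 1, with fresh randomness. Training has two phases.

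1. For $K$ rounds, device $i$ sends $\nabla f_i(w_0)/G$. The server sets $v_0$ to $G$ times the average of all decoded vectors.
2. For $k=1,\dots,K-1$, the server sets $w_k=w_{k-1}-\gamma v_{k-1}$ and $G_k=\beta G+L\|w_k-w_{k-1}\|$. Device $i$ sends
$$
x_{i,k}=\frac{\nabla f_i(w_k)-(1-\beta)\nabla f_i(w_{k-1})}{G_k}.
$$
The server sets $v_k=(1-\beta)v_{k-1}+\frac{G_k}N\sum_i\hat y_{i,k}$.

Each transmitted update is an average of $n$ per-record vectors of norm at most one. It therefore lies in $\mathcal X$, and replacing one record moves it by at most $2/n$.

*Theorem 2:* Under Assumptions 1 and 2, define

$$
r^2=\frac{\omega+\omega_0+(1+\omega)d\sigma^2}{NK},\qquad
M=\max\Bigl\{1,\Bigl(\frac{LF}{G^2r}\Bigr)^{2/3}\Bigr\}.
$$

Suppose $K\ge M$, and set $\beta=M/K$ and $\gamma=\frac1{2L}\min\{1,\sqrt{\beta/(Kr^2)}\}$. Then

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w_k)\|^2\le\frac{4LF}K+6\,(LFG\,r^2)^{2/3}+3G^2r^2 .
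\tag{8}
$$

*Proof:* See Appendix D.

*Corollary 2:* Let $0<\epsilon\le\log(1/\delta)$ and $d\sigma^2=96KC\log(1/\delta)/(n^2\epsilon^2)$. Suppose that $C\ge C_W(d\sigma^2)$, that $K\ge M$, and that

$$
24KC\ge9c_1^{-2}\,d\log(e+d/C)\log(1/\delta).
$$

Then, with $\xi=1$, the entire transcript is $(\epsilon,\delta)$-DP for each record, and (8) holds with

$$
r^2=\frac{96(1+\omega)C\log(1/\delta)}{Nn^2\epsilon^2}+\frac{\omega+\omega_0}{NK}.
$$

*Proof:* Apply Corollary 1 with $2K$ rounds and $\Delta=2/n$. ∎

Treat $G$, $L$ and $F$ as constants. When $K$ is large enough for the $1/K$ terms to be negligible and $r\le1$, the error is

$$
O\left(\Bigl(\frac{(1+\omega)\,C\log(1/\delta)}{Nn^2\epsilon^2}\Bigr)^{2/3}\right).
$$

The bound of [7] for general unbiased compressors has $d$ in place of $C$ and exponent $1/2$. The exponent $2/3$ is due to variance reduction, and the factor $C$ is due to Theorem 1. Whenever $(1+\omega)C=\tilde O(d)$, we recover the uncompressed rate of [11] up to logarithms. By Lemma 1, this includes the compressor of [1] for all $1\le Q\le\sqrt l$.

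### E. Insights Into the Limits of Piggyback DP

Can a different zero-mean noise do better than (5)? The uncoded link shows that, in general, it cannot.

*Proposition 1 (Optimal Constant):* Let $V=y+\mathcal N(0,vI_d)$. Let $\mathcal X$ contain the ball of radius $\Delta$, and let $\mathcal B$ be that ball or the cube of Theorem 1. Every noise rule with $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le d\sigma^2$ has neighbors $x,x'$ with

$$
D_2(P_x\|P_{x'})\ge\log\Bigl(1+\frac{\Delta^2}{\sigma^2+v}\Bigr).
$$

Consequently, the factor $1+\xi$ in (5) cannot be replaced by a constant below one.

Could the noise at least be independent of the input? The following examples use links with $C\le\log2$, for which the right side of (5) is $O(\rho\Delta^2/(d\sigma^2))$.

*Proposition 2 (Input Dependence Is Necessary):* Let $\sigma\ge\Delta$ and $\rho>1$.

1. Let $V=\operatorname{sign}(\sum_jy_j)$ and $z\sim\mathcal N(0,\sigma^2I_d)$. The inputs $0$ and $\Delta\mathbf 1/\sqrt d$ give $D_\rho\ge2\Delta^2/(9\sigma^2)$.
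2. Let $d\ge2$, let $\mathcal B$ be the ball of radius $\Delta$, and let $\mathcal X$ contain the ball of radius $17\sigma\sqrt d$. There is a one-bit link for which every input-independent noise with $\mathbb E\|z\|^2\le d\sigma^2$ has neighbors with $D_\rho\ge\Delta^2/(72\sigma^2)$.

*Proof:* Both propositions are proved in Appendix E.

## V. Conclusion & Future Work

We have shown that piggyback DP is available on every link, provided the zero-mean noise is adapted to the link and to the input. For bounded updates and the Rényi orders in (5), the amplification factor is $2C/d$ up to $1+\xi$, and its constant is optimal. Over long training runs, this reduces the noise energy by a factor of order $d/C$ and improves the convergence bounds for general unbiased compressors.

Two questions remain open. One is whether the noise can be sampled efficiently for broad classes of compressors. The other is whether zero-mean noise can avoid the restriction on $\rho$, and hence the second entry of the maximum in (7).

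## Appendix A: Proof of Lemma 1

Let $X\in\mathbb Z^m$ satisfy $\mathbb E\|X\|_1\le B$. Comparing its law with a product of two-sided geometric laws gives, for $0<\theta<1$,

$$
H(X)\le m\log\frac{1+\theta}{1-\theta}+B\log\frac1\theta .
\tag{9}
$$

The mask is independent of $Y$. Hence $I(Y;V)\le H(q\mid\text{mask})+H(\hat r\mid\text{mask})$.

*The levels.* Given the mask, $\mathbb E\|q\|_1\le Q\sqrt l$. Apply (9) with $m=l$ and $\theta=Q/(2\sqrt l)\le1/2$. Since $\log\frac{1+\theta}{1-\theta}\le2.2\theta$ on $(0,1/2]$, we obtain $H(q\mid\text{mask})\le Q\sqrt l\log(7\sqrt l/Q)$.

*The norm.* Index the values $0,1,2,4,\dots$ of $\hat r$ by $J=0,1,2,3,\dots$. Then $|J-\log_2(1+\|Y^s\|)|\le2$. Let $J_0$ be an integer nearest to $\log_2(1+\|(\mathbb EY)^s\|)$, which is a function of the mask. Since $\mathbb E\|(Y-\mathbb EY)^s\|^2\le d^2\sigma^2$, Jensen's inequality gives

$$
\mathbb E|J-J_0|\le B:=3+\log_2(1+d\sigma).
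$$

Apply (9) to $J-J_0$ with $\theta=B/(1+B)$. This gives $H(\hat r\mid\text{mask})\le1+\log(1+2B)$, and the capacity bound follows.

*The moments.* Unbiasedness follows from the independence of the two roundings. Given the mask,

$$
\mathbb E\|q\|^2\le Q^2+Q\sqrt l\le2Q\sqrt l,\qquad \mathbb E\hat r^2\le2\|y^s\|^2+1 .
$$

Averaging with $\mathbb E\|y^s\|^2=(d/l)\|y\|^2$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Reduction to an average over pairs.** Let $\mathcal E$ be the finite set of ordered pairs of distinct points of $\mathcal G$ whose difference lies in $\mathcal B'$. We may assume it is nonempty. For $e=(g,g')\in\mathcal E$, the function $\Phi_e(\nu)=d_H^2(\mu_g,\mu_{g'})$ is convex in the admissible family $\nu=(\nu_g)$.

Suppose that (4) fails for every $\nu$. Then the convex set

$$
\{t\in\mathbb R^{\mathcal E}:\ t_e\ge\Phi_e(\nu)\text{ for all }e,\text{ for some }\nu\}
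$$

is disjoint from the open orthant $\{t:\ t_e<2C/\tau+s\text{ for all }e\}$. A separating hyperplane gives a probability vector $\pi$ on $\mathcal E$ with $\sum_e\pi_e\Phi_e(\nu)\ge2C/\tau+s$ for all $\nu$. Since $\Phi_{(g,g')}=\Phi_{(g',g)}$, we may take $\pi$ symmetric.

It therefore suffices to construct, for each symmetric $\pi$, an admissible family with

$$
\sum_{g,g'}\pi(g,g')\,d_H^2(\mu_g,\mu_{g'})\le\frac{2C}\tau .
\tag{10}
$$

**Step 2: An estimate that is unbiased at every time.** Put $m(g)=\sum_{g'}\pi(g,g')$. Points with $m(g)=0$ receive zero noise and do not appear in (10). On the remaining points, let $T(g,g')=\pi(g,g')/m(g)$.

Let $\Omega=(X_t)_{0\le t\le\tau}$ be the continuous-time chain that jumps at rate one according to $T$, with $X_0\sim m$. It is stationary and reversible. Its drift is

$$
\Gamma(g)=\sum_{g'}T(g,g')(g'-g).
$$

For the chain started at any fixed point, $M_t=X_t-X_0-\int_0^t\Gamma(X_u)\,du$ is a martingale. Its jumps occur at rate one and lie in $\mathcal B'$. Hence

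$$
\mathbb E\|M_t\|^2\le t\Delta'^2,\qquad
\mathbb E\langle u,M_t\rangle^2\le t\|u\|_*^2,\qquad
\mathbb Ee^{\langle u,M_t\rangle}\le e^{t\psi(\|u\|_*)} .
\tag{11}
$$

For the last bound, note that

$$
\exp\Bigl(\langle u,M_t\rangle-\int_0^t\sum_{g'}T(X_w,g')\,\psi(\langle u,g'-X_w\rangle)\,dw\Bigr)
$$

is a martingale of mean one, and that $\psi(a)\le\psi(b)$ whenever $|a|\le b$.

Now define

$$
Y=\frac{X_0+X_\tau}2-\frac12\int_0^\tau\Gamma(X_u)\,du .
$$

For every $t\in[0,\tau]$,

$$
Y-X_t=\frac12\Bigl[X_\tau-X_t-\int_t^\tau\Gamma(X_u)\,du\Bigr]
+\frac12\Bigl[X_0-X_t-\int_0^t\Gamma(X_u)\,du\Bigr].
$$

Given $X_t=g$, the future and the reversed past are independent copies of the chain started at $g$. The two brackets are thus independent copies of $M_{\tau-t}$ and $M_t$. By (11), the law of $Y-g$ given $X_t=g$ is admissible, for every $t$ and $g$.

Let $S$ be uniform on $[0,\tau]$ and independent of everything else. Define $\nu_g$ as the law of $Y-g$ given $X_S=g$. It is a mixture of admissible laws, so it is admissible. If $V$ is the link output on input $Y$, then $\mu_g$ is exactly the law of $V$ given $X_S=g$.

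**Step 3: The information bound.** Given $X_0$, or given $X_\tau$, the total variance of $Y$ is at most $\tau\Delta'^2/4$ by Step 2. The output $V$ depends on $\Omega$ only through $Y$. Definition (2) therefore gives

$$
I(\Omega;V\mid X_0)\le C,\qquad I(\Omega;V\mid X_\tau)\le C .
\tag{12}
$$

Let $\bar\mu=\sum_gm(g)\mu_g$ be the law of $V$, and let $p_v(g)=\frac{d\mu_g}{d\bar\mu}(v)$. We choose versions with $p_v(g)\le1/m(g)$. For $\varepsilon>0$, define

$$
\varphi_v=\sqrt{p_v}+\varepsilon,\qquad
\Lambda_v(g)=1-\sum_{g'}T(g,g')\frac{\varphi_v(g')}{\varphi_v(g)},
$$

$$
F_\pm(\Omega,v)=\int_0^\tau\Lambda_v(X_t)\,dt\ \pm\ \log\frac{\varphi_v(X_\tau)}{\varphi_v(X_0)} .
$$

The functions $F_\pm$ are bounded. The generator of the chain is $T-I$, and $(T-I+\Lambda_v)\varphi_v=0$. Hence, for each fixed $v$, the process $\varphi_v(X_t)\exp(\int_0^t\Lambda_v(X_u)\,du)$ is a martingale. Together with reversibility, this gives

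$$
\mathbb E\bigl[e^{F_+(\Omega,v)}\mid X_0\bigr]=1,\qquad
\mathbb E\bigl[e^{F_-(\Omega,v)}\mid X_\tau\bigr]=1 .
$$

Apply the variational inequality $\mathbb E_{P}F\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$, where $P$ is the law of $\Omega$ given $(X_0,V)$ and $P'$ is its law given $X_0$. After averaging, this yields

$$
\mathbb EF_+(\Omega,V)\le I(\Omega;V\mid X_0).
$$

In the same way, $\mathbb EF_-(\Omega,V)\le I(\Omega;V\mid X_\tau)$. The boundary terms cancel when we add these two inequalities. By (12),

$$
C\ge\tau\,\mathbb E\Lambda_V(X_S)
=\tau\int\sum_{g,g'}\pi(g,g')\,p_v(g)\Bigl(1-\frac{\varphi_v(g')}{\varphi_v(g)}\Bigr)\bar\mu(dv).
$$

Since $p_v(g)/\varphi_v(g)\le\sqrt{p_v(g)}$, dominated convergence applies as $\varepsilon\downarrow0$. By the symmetry of $\pi$, the integrand tends to

$$
\sum_{g,g'}\pi(g,g')\Bigl(p_v(g)-\sqrt{p_v(g)p_v(g')}\Bigr)
=\frac12\sum_{g,g'}\pi(g,g')\Bigl(\sqrt{p_v(g)}-\sqrt{p_v(g')}\Bigr)^2 .
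$$

Integrating over $v$ gives (10). ∎

## Appendix C: Proof of Lemma 3

The hypothesis makes $P$ and $P'$ mutually absolutely continuous. Let $\ell=\log(dP/dP')$. All expectations below are under $P'$.

The function $\chi(t)=e^{\rho t}-1-\rho(e^t-1)$ satisfies $\chi(0)=0$ and $|\chi'(t)|\le\rho(\rho-1)|t|e^{\rho|t|}$. Since $\mathbb Ee^\ell=1$ and $\log(1+a)\le a$,

$$
D_\rho(P\|P')\le\frac{\mathbb E\chi(\ell)}{\rho-1}\le\frac\rho2\,\mathbb E\bigl[\ell^2e^{\rho|\ell|}\bigr].
\tag{13}
$$

*The event $|\ell|\le k\mu$.* The inequality $\ell^2e^{-|\ell|}\le4(e^{\ell/2}-1)^2$ gives

$$
\ell^2e^{\rho|\ell|}\le4e^{2\rho k\mu}(e^{\ell/2}-1)^2 .
$$

This event thus contributes at most $2\rho e^{2\rho k\mu}d_H^2(P,P')$ to (13).

*The event $|\ell|>k\mu$.* Put $\theta=k/(2\mu)>1$. The hypothesis at orders $\theta$ and $\theta+1$ gives

$$
\mathbb Ee^{\theta|\ell|}\le2e^{\theta^2\mu^2}=2e^{k^2/4}.
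$$

Using $t^2\le e^t$ for $t\ge0$, and $\rho\le1/\mu$, we have on this event

$$
\ell^2e^{\rho|\ell|}\le\mu^2e^{2|\ell|/\mu}\le\mu^2e^{\theta|\ell|}e^{-k^2/2+2k}.
$$

Its contribution to (13) is at most $\rho\mu^2e^{-k^2/4+2k}$. For $k\ge16$, this is at most $\rho\mu^2e^{-k^2/8}$. ∎

## Appendix D: Proof of Theorem 2

Let $\|x\|\le1$. By part 1 of Theorem 1 and Assumption 2, the decoded vector has mean $x$ and variance at most

$$
d\sigma^2+\omega(1+d\sigma^2)+\omega_0=NKr^2 .
$$

The decoding errors of different devices are conditionally independent, as are those of the rounds in the first phase. Put $e_k=v_k-\nabla f(w_k)$. Then $\mathbb E\|e_0\|^2\le G^2r^2$. For $k\ge1$,

$$
e_k=(1-\beta)e_{k-1}+\frac{G_k}N\sum_i(\hat y_{i,k}-x_{i,k}),
$$

and the last term has conditional mean zero. Hence

$$
\mathbb E\|e_k\|^2\le(1-\beta)\mathbb E\|e_{k-1}\|^2+2Kr^2\bigl(\beta^2G^2+L^2\gamma^2\mathbb E\|v_{k-1}\|^2\bigr).
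$$

The step size satisfies $2Kr^2L^2\gamma^2/\beta\le1/2$. Summing over $k$ gives

$$
\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{G^2r^2}\beta+2K^2r^2\beta G^2+\frac12\sum_{k<K}\mathbb E\|v_k\|^2 .
\tag{14}
$$

Define $w_K=w_{K-1}-\gamma v_{K-1}$. Smoothness and $L\gamma\le1/2$ imply

$$
f(w_{k+1})\le f(w_k)-\frac\gamma2\|\nabla f(w_k)\|^2-\frac\gamma4\|v_k\|^2+\frac\gamma2\|e_k\|^2 .
$$

Sum this over $k<K$ and insert (14). The terms in $\|v_k\|^2$ cancel. With $\beta=M/K$, we obtain

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2
\le\frac{4LF}K+\frac{4LFr}{\sqrt M}+\frac{G^2r^2}M+2MG^2r^2 .
$$

By the choice of $M$, the last three terms are at most $4(LFGr^2)^{2/3}$, $G^2r^2$ and $2G^2r^2+2(LFGr^2)^{2/3}$, respectively. This proves (8). ∎

## Appendix E: Proofs of Propositions 1 and 2

*Proposition 1.* Consider the noise at $x'=0$. The average of $\mathbb E\langle u,z\rangle^2$ over $u\in\{\pm d^{-1/2}\}^d$ is at most $\sigma^2$. Choose $u$ for which $\mathbb E\langle u,z\rangle^2\le\sigma^2$, and put $x=\Delta u$.

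The statistic $\langle u,V\rangle$ has mean $\Delta$ under $P_x$. Under $P_{x'}$, it has mean zero and variance at most $\sigma^2+v$. Cauchy–Schwarz gives $\chi^2(P_x\|P_{x'})\ge\Delta^2/(\sigma^2+v)$. The bound follows from $D_2=\log(1+\chi^2)$.

For the last claim, fix $m>0$, take $v=m\sigma^2$, and let $\sigma/\Delta\to\infty$. Here $C=\frac d2\log(1+1/m)$, so $\rho=2$ eventually lies in the range of (5). Also, $2C\Delta^2/(d\sigma^2)\le\Delta^2/v$. The ratio of the lower bound to $2C\Delta^2/(d\sigma^2)$ therefore has limit at least $m/(m+1)$. Now let $m\to\infty$. ∎

*Proposition 2.* By Pinsker's inequality, $D_\rho$ is at least twice the squared total variation distance.

In part 1, the total variation distance is $\Pr(0\le\mathcal N(0,1)\le\Delta/\sigma)\ge\Delta/(3\sigma)$, which proves the claim.

For part 2, let the link find the index $j$ of the largest coordinate of $y$ and output the sign of $y_{j+1}$. Indices are taken modulo $d$, and ties are broken in any fixed way.

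Given the noise law, choose $j$ with $\mathbb Ez_{j+1}^2\le\sigma^2$. Consider the inputs

$$
x(t)=16\sigma\sqrt d\,e_j+te_{j+1},\qquad |t|\le4\sigma,
$$

all of which lie in $\mathcal X$. By Markov's inequality, with probability at least $7/8$ both $\|z\|<4\sigma\sqrt d$ and $|z_{j+1}|<4\sigma$. On this event, coordinate $j$ is the largest, and at $t=\pm4\sigma$ the output is the sign of $t$.

The probability of a positive output therefore rises by at least $3/4$ between $t=-4\sigma$ and $t=4\sigma$. Split this interval into $\lceil8\sigma/\Delta\rceil\le9\sigma/\Delta$ steps of length at most $\Delta$. One of these steps changes the probability by at least $\Delta/(12\sigma)$, and Pinsker's inequality finishes the proof. ∎
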